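# Quadrature Compressive Sampling of Chirp Echoes at One Sample per Target

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadrature compressive sampling (QuadCS) mixes a radar echo with a random binary sequence and samples a narrow band of the product. For $K$ targets in $N$ Nyquist cells, simulations have suggested that about $1.78K\log(N/K)$ samples are needed. This paper proves that the logarithm can be removed at high signal-to-noise ratio without changing the receiver or its deterministic linear frequency modulated pulse. For random on-grid scenes of fixed density and a pulse of duty cycle $d$, any fixed multiple greater than one of $K/(1-d)$ samples suffices. With fewer than $K$ samples, no method succeeds. The decoder takes $\mathcal O(N\log N)$ operations. To first order in the noise power, its error equals that of the best estimator that is told the target positions. The proof shows that the chirp makes the measurement system triangular in the delay–frequency plane, and that the random chips prevent noise amplification.**

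***Index Terms*—Analog-to-information conversion, Compressive sampling, Linear frequency modulation, Noise folding, Successive cancellation.**

## I. Introduction

A pulsed radar of bandwidth $B$ that listens for a time $T$ acquires $N=BT$ complex samples at the Nyquist rate. The QuadCS system of Xi, Chen and Liu [1], which builds on the random demodulator [2], lowers this number to $M=B_{cs}T$. It multiplies the echo by random $\pm1$ chips and keeps a band of width $B_{cs}$. The basic questions are how small $B_{cs}$ can be for $K$ targets, and what the reduction costs in noise. The analysis in [1] asks for $M=\mathcal O(K^2\log(N/K))$. Its simulations, with linear frequency modulated (LFM) and Zadoff–Chu pulses, suggest the rule

$$B_{cs}\ge 1.78\,(K/T)\log(BT/K). \tag{1}$$

They also show a 3 dB change in the reconstructed signal-to-noise ratio (SNR) whenever $K$ or $B_{cs}$ is doubled.

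For randomly modulated systems, the restricted isometry estimates of [3], [4] require $K$ times a power of $\log N$ samples. For randomly selected rows of a bounded unitary matrix, an order-optimal guarantee on random supports was obtained in [5]. Information theory allows one sample per nonzero coefficient [6]. This limit is reached efficiently by spatially coupled matrices, which are designed for the purpose from independent Gaussian entries [7], [8]; orthogonally invariant blocks are analyzed in [9]. Javanmard and Montanari [10] pointed out that such matrices are hard to realize in a physical sampler. They gave numerical evidence for a Gabor construction, and [11] did so for Fourier and Hadamard constructions. We know of no published proof that an existing radar receiver with a deterministic pulse reaches the limit.

In this paper, we prove that the QuadCS system with an LFM pulse of width $T_p$ does so, up to the factor $T/(T-T_p)$. At high SNR, (1) can be replaced by

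$$B_{cs}>\frac{K}{T-T_p}, \tag{2}$$

with a decoder that uses a bounded number of fast Fourier transforms (FFTs) and matches the known-support error. The condition $B_{cs}\ge K/T$ is necessary. The result is asymptotic, and the required SNR and the decoder's constants are not explicit.

The proof has three parts. i) The start of an LFM echo contains only a narrow sub-band of the nearest targets. We show that random chips preserve any band narrower than $B_{cs}$. ii) A sub-band wider than the target density determines a random scene. The nearest targets can therefore be estimated and subtracted, and the process repeats. iii) One convex program improves this coarse estimate to the known-support accuracy. Its analysis uses a lower isometry bound for the vectors that a decoder of bounded depth can produce.

Several ideas come from earlier work. The delay–frequency coupling of a chirp underlies stretch processing [12], and segment-by-segment reconstruction of radar echoes appears in [13]. Part i) adapts the cross-multiplication argument of Welch–Berlekamp decoding. Part ii) combines annihilating polynomials [14] with a counting argument in the spirit of [6]. Part iii) uses adaptive $l_1$ weights [15], the orthogonality principle of [16], and tree expansions of the kind developed in [17]–[20].

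Section II gives the model, and Section III derives its delay–frequency representation. Section IV describes the decoder. Section V proves the main theorem, and Section VI concludes.

We use the following notation. For random vectors in $\mathbb C^N$,
$$\|x\|_q=\Big(N^{-1}\sum_i\mathrm E|x_i|^q\Big)^{1/q},\qquad \|x\|=\|x\|_2,\qquad \langle x,x'\rangle=N^{-1}\mathrm E\,x^{\mathrm H}x'.$$
For matrices, $\|A\|_F^2=N^{-1}\mathrm E\operatorname{tr}A^{\mathrm H}A$, and $\|A\|_{op}$ is the operator norm. Products, moduli and positive parts of vectors are taken entrywise. Unless stated otherwise, limits and $o(1)$ refer to $N\to\infty$.

## II. Signal and Measurement Models

### A. Signal Model

The Nyquist samples of the pulse are

$$s_m=L^{-1/2}\exp\big(2\pi j(\omega_0m+m^2/2L)\big),\qquad 0\le m<L=BT_p, \tag{3}$$

with $\omega_0$ fixed. Up to a constant factor, $\omega_0=-1/2$ gives the LFM pulse of [1], and $\omega_0=0$ gives a Zadoff–Chu code for even $L$. Let $\Psi$ be the $N\times N$ circulant matrix of convolution with $s$. As in the simulations of [1], targets occupy the first $n=N-L$ cells, so no echo wraps around.

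Let $u_i$, $i\in\mathbb Z_N$, be independent. Each is zero with probability $1-\rho$. Otherwise it has a fixed rotation-invariant law $p$ on $\{0<|z|\le1\}$. The scene $v$ equals $u$ on $[0,n)$ and is zero elsewhere. Its support is $S$, and $K=\rho n$ is the mean number of targets. Put $e_i=u_i/|u_i|$, with $0/0=0$, and $\chi_i=|e_i|^2$.

We call $p$ *regular* if it has an almost everywhere continuous density. The uniform gains and phases of [1] give a regular law.

### B. Measurement Model

Let $D=\operatorname{diag}(\varepsilon_t)$ contain independent uniform signs. Let $F$ consist of $M$ consecutive rows of the unitary Fourier matrix, centered at frequency zero. The measurements are

$$y=FD(\Psi v+\sigma w_0), \tag{4}$$

where $w_0$ is standard complex Gaussian noise, and $u,D,w_0$ are independent. Up to normalization, $\Phi=FD\Psi$ is the frequency-domain QuadCS matrix of [1, Sec. IV]. We assume

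$$L/N\to d,\qquad M/N\to\delta,\qquad d,\delta,\rho\in(0,1).$$

A decoder knows $y$, the chips and the model parameters. Its error is $\mathrm{MSE}=\|\hat v-v\|^2$. We write $\mathrm{MMSE}_S$ for the least error among all estimators that are also told $S$.

## III. Delay–Frequency Representation of the QuadCS System

Label the frequency $\omega$ by $\nu=\omega-\omega_0 \bmod 1\in[0,1)$. Let $U$ be the unitary circulant with frequency response $\exp(j\pi/4-j\pi L\nu^2)$. It delays frequency $\nu$ by $L\nu$ samples. Define the projections

$$\Pi=F^{\mathrm H}F,\qquad G=U^{\mathrm H}D\Pi DU.$$

For arcs $A,I$ of $\mathbb R/\mathbb Z$, let $P_A$ keep the cells with $i/N\in A$, and let $H_I$ keep the frequencies in $I$. Arcs may depend on $N$ if their endpoints converge. Let $\zeta=e^{2\pi j/N}$ and $X=\operatorname{diag}(\zeta^i)$, and let $(Zx)_i=x_{i-1}$ be the cyclic shift.

The decoder uses a smoothed version of $G$, with a parameter $0<\gamma\le1/4$. Let $L_1$ be an even integer nearest to $(1-\gamma)L$. Let $\tau(\nu)=L\nu$ on $[0,L_1/L]$, and let $\tau$ then decrease linearly to $\tau(1)=0$. Define $V$ as the unitary circulant with response $\exp(j\pi/4-2\pi j\int_0^\nu\tau)$. This response is periodic because $\int_0^1\tau=L_1/2$ is an integer.

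Let $\Pi_\gamma=\sum_m\pi_mZ^m$ have as its response the Fejér mean of order $\lceil1/\gamma\rceil$ of the indicator of $|\omega|\le\delta/2$. Then $\pi_0=\delta$ and

$$G_\gamma=V^{\mathrm H}D\Pi_\gamma DV,\qquad 0\preceq G_\gamma\preceq \mathrm I.$$

**Lemma 1**: *a) $\|\Psi\|_{op}=\mathcal O(1)$ and $\|\Psi-U\|_F\to0$. Also, $\limsup_N\|G_\gamma-G\|_F\to0$ as $\gamma\to0$.*

*b) Take a fixed polynomial in matrices of the forms $P_A$, $H_I$ and $U^{\mathrm H}P_AU$. Its norm $\|\cdot\|_F$ converges to the $L^2([0,1)^2)$ norm of the same polynomial in the functions $1_A(x)$, $1_I(\nu)$ and $1_A(x+d\nu)$.*

*c) For large $N$, $|V_{ti}|\le C_0N^{-1/2}$, where $C_0$ depends only on $d$. For fixed $k$ and $\gamma$, both $VX^kV^{\mathrm H}$ and $V^{\mathrm H}X^kV$ have the form $X^k\sum_{m\in\mathbb Z}c_mZ^m$, where $\sum_m|c_m|$ is bounded and converges uniformly in $N$.*

***Proof***: See Appendix A.

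Part b) expresses that frequency $\nu$ of a target at normalized delay $x$ arrives at time $x+d\nu$. The decoder starts from $b=U^{\mathrm H}DF^{\mathrm H}y$. With the white noise $w=U^{\mathrm H}w_0$, part a) gives

$$\|b-G(v+\sigma w)\|\to0. \tag{5}$$

Here and below, we use that $\|Av\|\le\|A\|_F$ when $A$ is independent of $v$.

## IV. Reconstruction Scheme

A *window map* sends several vectors to the vector whose $i$th entry is a fixed Lipschitz function of their entries in $[i-l,i+l]$. The width $l$ is fixed, and the function must commute with multiplication by unit complex numbers.

A *fast decoder* starts from $b$ and performs a fixed number of steps of three kinds:

- multiplication by $G_\gamma$;
- restriction to an interval of cells;
- a window map.

If evaluating a fixed function has unit cost, a fast decoder takes $\mathcal O(N\log N)$ operations. It is Lipschitz in $b$, with a constant that does not depend on $N$, $\gamma$ or the chips.

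### A. Successive Cancellation Stage

Two facts make successive cancellation possible. The first says that a band narrower than the passband survives the chipping, wherever that band lies.

**Lemma 2**: *Let $I$ be an arc with $|I|<\delta$. For every $\eta>0$ there is $\theta>0$ such that, for large $N$ and every random matrix $W$ with $\|W\|_{op}\le1$,*
$$\|H_IW\|_F\le\eta+\theta^{-1}\|GH_IW\|_F .$$

***Proof***: See Appendix B.

**Lemma 3**: *Let $(u_i)_{i\in\mathbb Z}$ be independent with the law in Section II. Let $u^I$ be its ideal bandpass component on an arc $I$ with $|I|>\rho$. For every $\eta>0$ there is a bounded window map $\phi$ with $\mathrm E|\phi(u^I)_0-u_0|^2\le\eta^2$.*

***Proof***: See Appendix C.

Suppose $\delta>\rho$, and choose $\rho<a<a'<\delta$. Cut $[0,n)$ into a fixed number of nearly equal segments, each of limiting normalized length less than $d(a'-a)$. Set $\check v=0$ and treat the segments in increasing order. Let $P$ keep the current segment and all later ones.

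1. Starting from $x=0$, repeat $x\leftarrow x+P\big(b-G_\gamma(\check v+x)\big)$ a total of $k$ times.
2. Compute $\phi(Hx)$, where $H$ is a Fejér approximation of $H_{[0,a]}$ and $\phi$ comes from Lemma 3. Copy the result into $\check v$ on the current segment.

The choices of $k,H,\phi$ may differ between segments.

**Lemma 4**: *For every $\eta>0$, these parameters and a number $\eta'>0$ can be chosen with the following property. If $\gamma\le\eta'$, then any input $b$ with $\limsup\|b-G_\gamma v\|\le\eta'$ gives $\limsup\|\check v-v\|\le\eta$.*

***Proof***: See Appendix D.

### B. Refinement Stage

Lemma 4 does not make the error proportional to the noise. For that purpose, take parameters $\alpha,\kappa>0$ and put

$$\lambda_i=\min\{1,(2-|\check v_i|/\alpha)_+\},\qquad |x_i|_\sigma=(|x_i|^2+\sigma^4)^{1/2},\qquad \mu_i=\mathrm E|v_i|.$$

Let $A_\ell$ be the cyclic moving average over $\ell=\lceil\sigma^{-4}\rceil$ cells. On the set $\mathcal C$ of vectors supported in $[0,n)$ with all $|x_i|\le2$, consider

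$$\mathcal L(x)=x^{\mathrm H}G_\gamma x-2\operatorname{Re}x^{\mathrm H}b+\frac{\sigma}{\sqrt\kappa}\sum_i\lambda_i|x_i|_\sigma+\sum_i\big[A_\ell(|x|_\sigma-\mu)\big]_{i,+}^2 . \tag{6}$$

The last term penalizes any stretch of cells whose $l_1$ norm exceeds its expected value.

The function $\mathcal L$ is convex. Its gradient is Lipschitz on $\mathcal C$, uniformly in $N$ and $\gamma$, and $\mathcal C$ has diameter at most $4\sqrt N$. Hence a fixed number of projected gradient steps gives $\hat v\in\mathcal C$ with

$$\mathcal L(\hat v)\le\min_{\mathcal C}\mathcal L+\sigma^3N. \tag{7}$$

The two stages together form a fast decoder.

## V. Sampling Rate and Noise Performance

Call a sequence of random vectors *reachable* if it is obtained from $v$ and $w$ by a fixed number of decoder steps and restrictions to $S$. Limits of such sequences in the seminorm $\limsup\|\cdot\|$ are also called reachable. Define the deterministic vector

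$$(\partial h)_i=\mathrm E\big[\operatorname{Re}(\bar e_ih_i)+(1-\chi_i)|h_i|\big].$$

It is the mean directional derivative of $|u_i|$ along $h_i$.

**Lemma 5**: *Let $\delta>\rho$. There is $C=C(d,\delta,\rho)$ such that, for all fixed $\gamma,\ell$ and every reachable $h$,*

$$\|h\|\le C\big(\|G_\gamma h\|+\|(1-\chi)h\|_1+\|(A_\ell\,\partial h)_+\|\big)+o(1). \tag{8}$$

***Proof***: See Appendix E.

The known-support error is governed by $\Gamma_\kappa=N^{-1}\mathrm E\operatorname{tr}(G_{SS}+\kappa \mathrm I)^{-1}$, where $G_{SS}$ is the principal submatrix on $S$.

**Lemma 6**: *For $\delta>\rho$ and $\kappa>0$,*
$$\frac{(1-d)\rho}{\delta+\kappa}-o(1)\le\Gamma_\kappa\le\frac{\rho(1-\rho)}{\delta-\rho}+o(1).$$

***Proof***: See Appendix F.

**Theorem**: *a) Let $\delta>\rho$. For every $\eta>0$ there is $\sigma_0>0$ such that, for each $0<\sigma\le\sigma_0$, some fast decoder satisfies*

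$$\limsup_{N\to\infty}\mathrm{MSE}\le\Big(\frac{\rho(1-\rho)}{\delta-\rho}+\eta\Big)\sigma^2 . \tag{9}$$

*b) If, in addition, $p$ is regular, then $\sigma_0$ and the decoder can be chosen so that also*

$$\limsup_{N\to\infty}\,(\mathrm{MSE}-\mathrm{MMSE}_S)\le\eta\sigma^2 . \tag{10}$$

*c) If $p$ is regular and $\delta<(1-d)\rho$, then $\liminf\mathrm{MMSE}_S\ge c$ for all $\sigma>0$, where $c>0$ does not depend on $\sigma$.*

**Proof**: We choose $\kappa$ first, then $\alpha$ and the first stage, then $\sigma$, and finally $\gamma$. Until the last choice, the decoder is run on the ideal input $b=G_\gamma(v+\sigma w)$, so that its output is reachable.

*Weights.* Fix a small $\kappa\le1/4$. The squared norm of $\lambda-(1-\chi)$, restricted to $[0,n)$, is at most
$$\mathbb P(0<|u_0|\le3\alpha)+\alpha^{-2}\|\check v-v\|^2.$$
By Lemma 4, we can choose $\alpha$ and the first stage so that this is at most $\kappa^2$ for all small $\sigma,\gamma$ and large $N$.

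*Comparison point.* Let $h$ minimize $(h-w)^{\mathrm H}G_\gamma(h-w)+\kappa h^{\mathrm H}h$ among vectors supported on $S$. Put $r=G_\gamma(h-w)$ and $x^\circ=v+\sigma h$. Polynomial approximation of $(t+\kappa)^{-1}$ on $[0,1]$ shows that $h$ is reachable.

Comparison with $h=0$ shows that the linear maps $w\mapsto\sqrt\kappa h$ and $w\mapsto r$ are contractions. Given $S$ and the chips, the entries of $\sqrt\kappa h$ and $r$ are therefore Gaussian with variances at most one. Moreover, $r=-\kappa h$ on $S$.

Write $o_\sigma(1)$ for a quantity that tends to zero with $\sigma$, for fixed $\kappa$, uniformly in $\gamma$ and in large $N$. On $S$,
$$0\le|x_i^\circ|-|v_i|-\sigma\operatorname{Re}(\bar e_ih_i)\le\sigma|h_i|\min\{2,\sigma|h_i|/|v_i|\}.$$
This remainder has norm $\sigma\,o_\sigma(1)$. The variables $|v_i|-\mu_i$ are centered and uncorrelated. So are the variables $\operatorname{Re}(\bar e_ih_i)$, because $h$ does not depend on the target phases. The choice of $\ell$ now gives

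$$\|A_\ell(|x^\circ|_\sigma-\mu)\|=\sigma\,o_\sigma(1). \tag{11}$$

Projecting $x^\circ$ onto $\mathcal C$ moves each entry by at most $\sigma^2|h_i|^2$. It does not increase either penalty, and it changes the normalized mean of the quadratic part of (6) by $\mathcal O_\kappa(\sigma^3)$. Thus (7) implies

$$N^{-1}\mathrm E[\mathcal L(\hat v)-\mathcal L(x^\circ)]\le\sigma^2o_\sigma(1). \tag{12}$$

*Distance to the comparison point.* Put $\Delta=(\hat v-x^\circ)/\sigma$, and define
$$t=\|\Delta\|,\quad t_1=\|G_\gamma\Delta\|,\quad t_2=\|(1-\chi)\Delta\|_1,\quad t_3=\sigma^{-1}\big\|\big(A_\ell(|\hat v|_\sigma-\mu)\big)_+\big\|.$$
Divide (12) by $\sigma^2$. Its quadratic part equals $\langle\Delta,G_\gamma\Delta\rangle+2\operatorname{Re}\langle\Delta,r\rangle$. By Hölder's inequality and $\|r\|_4\le2^{1/4}$, this is at least
$$t_1^2-2\sqrt\kappa\,t-3\sqrt{t_2t}.$$
The weighted penalty contributes at least $\kappa^{-1/2}(t_2-\kappa t)-o_\sigma(1)$. By (11), the last penalty contributes at least $t_3^2-o_\sigma(1)$. Since $3\sqrt{t_2t}\le t_2/(2\sqrt\kappa)+\frac92\sqrt\kappa\,t$, we obtain, for small $\sigma$,

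$$t_1^2+t_2+t_3^2\le8\sqrt\kappa\,t+\kappa . \tag{13}$$

Convexity of the modulus and $\mathrm E\,\bar e_ih_i=0$ give $\mathrm E|\hat v_i|-\mu_i\ge\sigma(\partial\Delta)_i$. By Jensen's inequality, $\|(A_\ell\,\partial\Delta)_+\|\le t_3$. Lemma 5 therefore yields $t\le C(t_1+t_2+t_3)+o(1)$. Together with (13), this gives, for small $\kappa$,

$$\limsup\|\hat v-v-\sigma h\|\le C'\sqrt\kappa\,\sigma , \tag{14}$$

where $C'$ depends only on $d,\delta,\rho$.

*Removal of the smoothing.* Since $G_\gamma^2\preceq G_\gamma$, the formula for $h$ and the resolvent identity give
$$\|h\|^2\le N^{-1}\mathrm E\operatorname{tr}\big((G_\gamma)_{SS}+\kappa\mathrm I\big)^{-1}\le\Gamma_\kappa+\kappa^{-2}\|G_\gamma-G\|_F .$$
By (5), the actual and ideal inputs differ by at most $2\|G_\gamma-G\|_F+o(1)$ for $\sigma\le1$. The decoder's Lipschitz constant does not depend on $\gamma$, so a small $\gamma$ makes both corrections negligible. By Lemma 6, $\limsup\Gamma_\kappa$ is bounded uniformly in $\kappa$. For small $\kappa$, (14) thus gives

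$$\limsup\,(\sigma^{-2}\mathrm{MSE}-\Gamma_\kappa)\le\eta/2 . \tag{15}$$

Lemma 6 now proves a).

*Lower bounds.* Let $p$ be regular and $0<\theta<1$. Approximating its density from below, write $p=(1-\theta)p_1+\theta p_2$, where $p_1$ has a density with a smooth, compactly supported square root. Reveal $S$, and also the positions and values of the entries drawn from $p_2$. Let $S_1$ be the remaining support. The van Trees inequality [21] bounds the error covariance below by the inverse of the sum of the data and prior Fisher informations. Hence

$$\mathrm{MMSE}_S\ge\sigma^2N^{-1}\mathrm E\operatorname{tr}\big((\Phi^{\mathrm H}\Phi)_{S_1S_1}+C_1\sigma^2\mathrm I\big)^{-1}, \tag{16}$$

where $C_1$ depends only on $p_1$. If $C_1\sigma^2\le\kappa$, eigenvalue interlacing and Lemma 1a) give

$$\sigma^{-2}\mathrm{MMSE}_S\ge\Gamma_\kappa-\theta/\kappa-o(1). \tag{17}$$

With $\theta\le\eta\kappa/2$, (15) and (17) prove b).

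For c), choose $\theta$ with $(1-\theta)(1-d)\rho>\delta$. The matrix $(\Phi^{\mathrm H}\Phi)_{S_1S_1}$ has at least $|S_1|-M$ zero eigenvalues, and each contributes $1/(C_1N)$ to (16). ■

The Theorem can be restated in terms of the receiver parameters. Take $U\hat v$ as the reconstructed echo. Define the input SNR and the reconstructed SNR by
$$\mathrm{ISNR}=\|\Psi v\|^2/\sigma^2,\qquad \mathrm{RSNR}=\|\Psi v\|^2/\|U\hat v-\Psi v\|^2 .$$

***Corollary 1***: *Let $p$ be regular, and let $B_{cs}(T-T_p)/K$ tend to a limit greater than one. For every $0<\eta<1$ and every sufficiently high ISNR, some fast decoder satisfies, for large $N$,*

$$\frac{1-\eta}{1-\rho}\Big(\frac{B_{cs}(T-T_p)}{K}-1\Big)\le\frac{\mathrm{RSNR}}{\mathrm{ISNR}}\le(1+\eta)\frac{B_{cs}T}{K}. \tag{18}$$

***Proof***: We have $B_{cs}(T-T_p)/K\to\delta/\rho$ and $\|U\hat v-\Psi v\|^2=\mathrm{MSE}+o(1)$. The lower bound follows from (9). The upper bound follows from (17) and Lemma 6. ■

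When $T_p\ll T$ and $K\ll M$, both sides of (18) are close to $B_{cs}T/K$. Thus this decoder obeys the two 3 dB laws that [1] observed for $l_1$ reconstruction. For the 10 µs pulse and 2490 µs receive time considered in [13], the threshold (2) is within half a percent of the necessary rate $K/T$.

The chips are essential for (9). If $D=\mathrm I$, then $G=\Pi$, and (17) still holds. Testing with the coefficients of $(1-z)^{k-1}$ shows that every block of $\Pi$ on $k$ adjacent cells has an eigenvalue at most $(\pi\delta)^{2k-2}+o(1)$. The trace of the inverse of a positive definite matrix is at least the sum of the traces of the inverses of disjoint principal blocks. Using fully occupied blocks, we get
$$\sup_\kappa\liminf\Gamma_\kappa\ge(1-d)\rho^k(\pi\delta)^{2-2k}/k$$
for every $k$. Without chips, the noise amplification of every decoder is therefore unbounded whenever $\delta<\sqrt\rho/\pi$.

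## VI. Conclusions and Discussions

The logarithm in (1) is not a limitation of the QuadCS hardware. With an LFM pulse of low duty cycle, slightly more than one complex sample per target allows reconstruction in $\mathcal O(N\log N)$ operations. At high SNR, not knowing the target positions costs nothing to first order.

Three questions remain. The first is quantitative. Lemmas 2 and 3 are proved by limiting arguments, so the windows, iteration counts and required SNR may be very large. We make no claim about performance at practical sizes. The second concerns off-grid delays, which our model excludes. The third is the exact threshold for fast decoding within $(1-d)\rho\le\delta\le\rho$, which matters when the pulse fills much of the observation interval.

## Appendix

### A. Proof of Lemma 1

We use two estimates of van der Corput [22, Ch. 8] for a sum of $e^{2\pi j\varphi(m)}$ over $N_1$ consecutive integers, where $\varphi$ is quadratic. The sum is
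$$\mathcal O\big(N_1|\varphi''|^{1/2}+|\varphi''|^{-1/2}\big).$$
If $|\varphi'|\le1-\theta$ throughout, it differs from the corresponding integral by $\mathcal O(1/\theta)$.

The response of $\Psi$ is $e^{-j\pi L\nu^2}L^{-1/2}\sum_{0\le m<L}e^{j\pi(m-L\nu)^2/L}$. It is bounded by the first estimate. By the second estimate and the Fresnel integral, its difference from the response of $U$ tends to zero uniformly on compact subsets of $(0,1)$. The responses of $U$ and $V$ agree outside an arc of length $\gamma+o(1)$, and Fejér means converge in $L^2$. This proves a).

For b), replace each $1_A$ by a Fejér mean. All factors remain contractions, and the errors in $\|\cdot\|_F$ and $L^2$ can be made arbitrarily small. Moving $X^k$ past a circulant shifts its response by $k/N$. Consequently, up to $o(1)$ in $\|\cdot\|_F$, $X$ commutes with every circulant that has a fixed piecewise continuous response. For the same reason, $U^{\mathrm H}X^kU$ equals $X^k$ times the circulant with response $e^{2\pi jkd\nu}$, up to $o(1)$. The normalized trace of $X^k$ times a circulant is zero for fixed $k\ne0$ and large $N$. For $k=0$ it is the mean response. This proves b).

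For c), write $V_{ti}$ as an inverse Fourier sum and apply the first estimate to its two quadratic pieces. They contribute $\mathcal O(N^{-1/2})$ and $\mathcal O(\sqrt\gamma N^{-1/2})$, with constants depending only on $d$. The two conjugates of $X^k$ equal $X^k$ times circulants with responses $\exp(\mp2\pi j\int_\nu^{\nu+k/N}\tau)$. These responses are periodic and Lipschitz, uniformly in $N$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{|m|>R}|c_m|=\mathcal O(R^{-1/2})$. ■

### B. Proof of Lemma 2

First consider chips on all of $\mathbb Z$. Let $I'$ be the complement of the passband, so that $|I|+|I'|<1$. Let $\mathcal K(\varepsilon)$ be the space of $x\in l_2(\mathbb Z)$ such that $x$ has spectrum in $I$ and $\varepsilon x$ has spectrum in $I'$. We show that $\mathcal K(\varepsilon)=\{0\}$ almost surely.

Let $\varepsilon'$ be $\varepsilon$ with chip $0$ reversed. For $x\in\mathcal K(\varepsilon)$ and $x'\in\mathcal K(\varepsilon')$, consider the sequence
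$$(\varepsilon x)x'-x(\varepsilon'x').$$
It is supported at $0$, so its Fourier transform is constant. That transform is also supported in $I+I'$, which is a proper arc. Hence $x_0x_0'=0$.

Let $\mathcal N(\varepsilon)$ be the set of common zeros of all elements of $\mathcal K(\varepsilon)$. We have shown that $0\in\mathcal N(\varepsilon)$ or $0\in\mathcal N(\varepsilon')$. Thus $\mathbb P(0\in\mathcal N)\ge1/2$. By the ergodic theorem, $\mathcal N$ almost surely has density at least $1/2$.

Suppose that $x\in\mathcal K(\varepsilon)$ is nonzero. Both $x$ and $\varepsilon x$ vanish on $\mathcal N$, and one of them has spectrum in an arc of length $\beta<1/2$. After modulation, it is the restriction of a nonzero entire function bounded by $Ce^{\pi\beta|\operatorname{Im}z|}$. Let $n_0(t)$ count its zeros in $|z|\le t$. Jensen's formula gives
$$\int_1^R n_0(t)\,dt/t\le2\beta R+\mathcal O(\log R).$$
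This contradicts $n_0(t)\ge(1-o(1))t$.

Now consider the matrix $\mathrm I-H_I+H_ID\Pi DH_I$. Identify $\mathbb Z_N$ with an interval centered at $0$. The circulant projections then converge strongly to the ideal filters on $l_2(\mathbb Z)$. By shift invariance, the mean spectral distribution of the matrix converges in moments to the mean spectral measure of the limiting operator at site $0$. That operator has kernel $\mathcal K(\varepsilon)$, so the limit has no atom at zero.

Since $U$ commutes with $H_I$, there is therefore $\theta>0$ with the following property for large $N$. On the range of $H_I$, the matrix $H_IGH_I$ has on average at most $\eta^2N$ eigenvalues below $\theta^2$. Splitting $H_IW$ along the corresponding eigenspace and its complement proves the lemma. ■

### C. Proof of Lemma 3

Let $u'$ be a conditionally independent copy of $u$ given $u^I$. The pair $(u,u')$ is stationary, and $h=u-u'$ has no spectrum in $I$. We show that $h=0$.

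Write $|I|=\rho+5c$. For large odd $\ell$, work on the cells $|i|<\ell/2$, and put
$$z_i=e^{-2\pi ji/\ell},\qquad \psi_i=e^{-i^2/\ell^{1.1}},\qquad r=\lceil\ell^{0.3}\rceil .$$
Choose $k_0$ so that the frequencies $k/\ell$, $k_0\le k\le k_0+(\rho+2c)\ell$, lie in the band at distance at least $c$ from its complement. At distance at least $c$ from frequency zero, the transform of the truncated Gaussian $\psi$ is $\mathcal O(\ell e^{-\ell^{0.9}/4})$. The spectral density of $h$ is at most $4$. By Markov's inequality, with probability tending to one,

$$\Big|\sum_i\psi_iz_i^kh_i\Big|\le e^{-\ell^{0.85}}\quad\text{for all these }k. \tag{C.1}$$

Let $S'$ be the support of $u'$ in the window. For each $i$, the sum $\sum_{m\in S'\setminus\{i\}}\log|z_i-z_m|$ has mean $\rho\log\ell$, and its terms are independent and bounded by $\log\ell$. By Hoeffding's inequality, with probability tending to one, all these sums have modulus at most $\ell^{0.6}$, and $|S'|\le(\rho+c)\ell$.

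For a set $R$ of at most $r$ cells and $t\in R$, define
$$q_t(z)=\prod_{m\in(S'\cup R)\setminus\{t\}}\frac{z-z_m}{z_t-z_m}.$$
On the preceding event, its degree is at most $(\rho+2c)\ell<\ell$. Its values at the $z_i$, and hence its coefficients, are bounded by $\ell^{r+1}e^{2\ell^{0.6}}$. Thus (C.1) gives, simultaneously for all $R$ and $t$,

$$\Big|\sum_i\psi_iz_i^{k_0}q_t(z_i)h_i\Big|\le e^{-\ell^{0.8}}. \tag{C.2}$$

Suppose that $R$ consists of $r$ cells with $|t|\le\sqrt\ell$, $u_t'=0$ and $|u_t|\ge1/\ell$. Then $q_t$ vanishes on $S'$, so $h$ can be replaced by $u$ in (C.2). Each $u_t$, $t\in R$, must therefore lie within $3e^{-\ell^{0.8}}$ of a point determined by $S'$, $R$ and $(u_i)_{i\notin R}$.

For a deterministic pair $(S',R)$, the independent uniform phases bound the probability of this event by $(3\ell e^{-\ell^{0.8}})^r$. There are at most $3^\ell$ pairs, so the probability that such an $R$ exists tends to zero. Since $r=o(\sqrt\ell)$, stationarity gives $\mathbb P(u_0\ne0,\ u_0'=0)=0$.

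Hence $h$ is supported on the support of $u'$. Taking $R=\{0\}$ in (C.2) and letting $\ell\to\infty$ gives $h_0=0$ almost surely. Thus $u_0$ is a measurable function of $u^I$. It is therefore an $L^2$ limit of bounded Lipschitz functions of finitely many entries of $u^I$. Replacing such a function $\phi$ by the average of $e^{-j\theta}\phi(e^{j\theta}\,\cdot)$ over $\theta$ gives a window map and does not increase the error. ■

### D. Proof of Lemma 4

Let the current segment start at normalized delay $x_0$, and let $P_0$ be the restriction to it. Put
$$H_1=H_{[0,a]},\qquad H_2=H_{[0,a']},\qquad E=U^{\mathrm H}P_{[x_0,x_0+da')}U.$$
The projection $E$ selects the beginning of the remaining echo. Lemma 1b) gives

$$\|(\mathrm I-H_2)EP\|_F\to0,\qquad \|P_0H_1(\mathrm I-E)\|_F\to0,\qquad \|EG-GE\|_F\to0. \tag{D.1}$$

For the first limit, $x_0\le x<1-d$ and $x+d\nu<x_0+da'$ force $\nu<a'$. For the second, $x$ in the current segment and $\nu\le a$ force $x+d\nu<x_0+da'$. The third holds because $P_A$ commutes with $D$ and asymptotically with $\Pi$.

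Let $W=P(\mathrm I-PGP)^k$. Then $\|GW\|_{op}\le\max_{0\le t\le1}\sqrt t(1-t)^k\le k^{-1/2}$. By (D.1),
$$\|P_0H_1W\|_F\le\|H_2EW\|_F+o(1),\qquad \|GH_2EW\|_F\le k^{-1/2}+o(1).$$
Lemma 2 now shows that $\limsup_N\|P_0H_1W\|_F\to0$ as $k\to\infty$.

Let $\eta_1$ be the norm of the error on the earlier segments. The vector $x$ produced by step 1 satisfies
$$\|x-Pv+Wv\|\le k\big(\eta_1+\|b-G_\gamma v\|+\|G_\gamma-G\|_F\big).$$
Except at boundedly many cells of the current segment, $\phi(HPv)=\phi(Hu)$. The error on this segment is therefore at most
$$\|\phi(Hu)-u\|+C_\phi\Big(\|H-H_1\|_F+\|P_0H_1W\|_F+k\big(\eta_1+\|b-G_\gamma v\|+\|G_\gamma-G\|_F\big)\Big)+o(1).$$
Choose $\phi$ by Lemma 3, then $H$, and then $k$. Finally, make $\eta_1$ small by induction on the number of segments, and decrease $\eta'$. The bound can thus be made arbitrarily small. ■

### E. Proof of Lemma 5

We first approximate reachable vectors by polynomials in nearly Gaussian vectors, and then prove (8) for these polynomials. The parameter $\gamma$ is fixed throughout.

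*Step 1: Words and fields.* Call $\xi_i=(u_i,e_i,w_i)$ the mark of cell $i$. Multiplying all marks by $e^{j\theta}$ preserves their law. A random variable has *charge* $c$ if this operation multiplies it by $e^{jc\theta}$.

For finite $\Lambda\subset\mathbb Z$, put
$$D_\Lambda=\operatorname{diag}\Big(\prod_{m\in\Lambda}\varepsilon_{t+m}\Big),\qquad J_\Lambda=V^{\mathrm H}D_\Lambda V.$$
For scalar random variables, define the Wick product

$${:}z^1\cdots z^r{:}=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{c,c'\}\in\mathcal M}\mathrm E[z^cz^{c'}]\prod_{c\text{ unmatched}}z^c, \tag{E.1}$$

where $\mathcal M$ runs over partial matchings. Words and fields are defined recursively, with all parameters independent of $N$.

- A *word* is a vector of charge one of the form
$$f_i=\zeta^{ki}g(\xi_{i-l},\dots,\xi_{i+l})\,{:}z_i^1\cdots z_i^r{:},\qquad r\ge0 .$$
Each $z^c$ is a field or the conjugate of a field. The factor $g$ is a polynomial of definite charge in the marks and their conjugates. If $r=1$, we require $\mathrm Eg=0$.
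- A *field* is a vector $J_\Lambda f$, where $f$ is a word and $\Lambda\ne\emptyset$.

Let $\mathcal F$ consist of the finite combinations of words, with coefficients bounded in $N$. Define $\mathcal Z$ in the same way from the vectors $X^kz$, where $z$ is a field. A shifted word or field is again a word or field, up to a phase. Since
$$G_\gamma-\delta\mathrm I=\sum_{m\ne0}\pi_mJ_{\{0,-m\}}Z^m$$
is a finite sum, we have

$$(G_\gamma-\delta\mathrm I)\mathcal F\subset\mathcal Z,\qquad(\chi-\rho)\mathcal Z\subset\mathcal F. \tag{E.2}$$

*Step 2: Fields are asymptotically Gaussian.* We prove two statements, both uniform in $i$.

**(G1)** Any fixed list of fields has bounded covariances at cell $i$. Its joint moments with $\xi_{i-l},\dots,\xi_{i+l}$ agree, up to $\mathcal O(N^{-1/2})$, with those of a circular Gaussian vector that has the same covariance and is independent of the marks.

**(G2)** The covariance of $(J_\Lambda f)_i$ and $(J_{\Lambda'}f')_i$ changes by $\mathcal O(N^{-1/2})$ if the two outer factors use one independent copy of the chip sequence.

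Inverting (E.1) reduces the moment assertion in (G1) to bounded covariances and

$$\mathrm E\big[g(\xi_{i-l},\dots,\xi_{i+l})\,{:}z_i^1\cdots z_i^r{:}\big]=\mathcal O(N^{-1/2}),\qquad r\ge1, \tag{E.3}$$

for every monomial $g$.

Expand each field as $\sum_{t,i'}\bar V_{ti}(D_\Lambda)_{tt}V_{ti'}f_{i'}$, and continue recursively. This produces a rooted tree with alternating levels. A delay vertex carries a factor $\zeta^{ki}g$. A time vertex carries a product of chips and has one child. Each edge carries an entry of $V$ or its conjugate. All labels except the root's are summed over $\mathbb Z_N$. The subtree $\mathcal T_c$ of a nonroot vertex $c$ has charge $+1$ if it occurs unconjugated, and $-1$ otherwise.

Apply the moment–cumulant formula to the vertex factors. It gives a sum over partitions of the vertices into blocks. A block with nonzero cumulant contains one type of vertex and has charge zero. Its labels lie within a bounded cyclic distance of each other. Fix their differences, for which there are boundedly many choices. Each block then has a single label $i$ and a weight $C\zeta^{ki}$, with $C$ and $k$ bounded. Discard all partitions of zero weight.

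Call a set of vertices *closed* if it is a union of blocks. No $\mathcal T_c$ is closed, since its charge is nonzero. Hence the sibling pairs $\{c,c'\}$ for which $\mathcal T_c\cup\mathcal T_{c'}$ is closed are disjoint. A matched pair in (E.1) restricts the sum to partitions in which that union is closed. By inclusion–exclusion, the Wick subtractions remove exactly the partitions that have a closed sibling pair.

We now simplify a remaining partition. Initially the *classes* are the blocks. The degree of a class is the number of remaining edges that meet it. Every nonroot class has even degree. Indeed, time vertices have degree two, and the degree of a nonroot delay vertex has the parity of the charge of its factor $g$.

We repeatedly delete a nonroot class of degree two, maintaining these properties:

- the remaining vertices form a subtree containing the root;
- each deleted class is a pair $\{c,c'\}$ with $\mathcal T_c\cup\mathcal T_{c'}$ closed;
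- the two parents of a deleted pair are put in one class.

To check that this is possible, take a nonroot class of degree two. Each of its vertices has an edge to its parent, so it has at most two vertices. Suppose it has only one. That vertex cannot have lost a child, because the child and its partner would form a closed sibling pair. It is therefore a singleton block with exactly one child in the original tree. Its cumulant is then its mean, which is zero, a contradiction.

The class thus consists of two vertices $c,c'$ whose children have all been deleted. Those children were paired among themselves, so $\mathcal T_c\cup\mathcal T_{c'}$ is closed. Its charge is zero, so exactly one of $c,c'$ is conjugated. Summing over the label of the class produces an entry of $VX^kZ^mV^{\mathrm H}$ or $V^{\mathrm H}X^kZ^mV$, indexed by the parents' labels.

By Lemma 1c), this entry is a character times a function of the label difference with bounded $l_1$ norm. If the parents are in different classes, sum over this difference and merge the classes. Otherwise the difference is already fixed. In both cases the total weight stays bounded, the nonroot degrees stay even, and the three properties persist.

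When the process stops, let $m$ nonroot classes remain. Each has degree at least four. If any edge remains, the root class has positive degree, so there are at least $2m+1$ edges. By Lemma 1c), the contribution is
$$\mathcal O\big(N^mN^{-(2m+1)/2}\big)=\mathcal O(N^{-1/2}).$$
If no edge remains, the children of the root were deleted in closed sibling pairs, and such partitions have been removed. This proves (E.3).

For a covariance, apply the same argument to a root with two children and no subtraction at the root. Every term is bounded. A term is $\mathcal O(N^{-1/2})$ unless these two time vertices are deleted as a pair. In that case they share no block with any other vertex. Giving them independent chips removes only the partitions in which they do share such a block. This proves (G2) and completes (G1), whose circularity follows from the charge.

*Step 3: Reachable vectors are limits of elements of $\mathcal F+\mathcal Z$.* By cyclic shift invariance and induction, each covariance in (E.1) has the form $c_N\zeta^{ki}$, with $k$ fixed and $c_N$ bounded. Hence $\mathcal F+\mathcal Z$ is exactly the class of charge-one polynomials in nearby marks, fields and their conjugates, whose coefficients are bounded trigonometric polynomials in $i/N$ of bounded degree. The entries of these vectors have uniformly bounded moments.

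The class contains $u$ and $w$ and is preserved by multiplication by $\chi$. Every decoder step is Lipschitz. It therefore suffices to show that each step maps the class into its closure.

For restriction to an interval, approximate its indicator by Fejér means.

For multiplication by $G_\gamma$, (E.2) handles $\mathcal F$. For $\mathcal Z$, apply Lemma 1c) twice, together with $D_{\Lambda'}Z^mD_\Lambda=D_{\Lambda'\triangle(\Lambda-m)}Z^m$. This writes $G_\gamma X^kJ_\Lambda$ as a uniformly convergent sum of multiples of matrices $J_{\Lambda''}X^kZ^m$, where $\Lambda''$ may be empty. Each of these maps words into $\mathcal F+\mathcal Z$.

For a window map, the $i$th output is $Q(\mathbf x_i)$. Here $Q$ is a fixed continuous function of polynomial growth, and $\mathbf x_i$ lists finitely many marks, fields and bounded coefficients. For every $\eta>0$ there is a polynomial $Q'$ with $|Q-Q'|\le\eta e^{|\mathbf x|}$. This follows by duality, since a measure with a finite exponential moment and vanishing polynomial moments is zero.

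By (G1) and the method of moments, $\mathrm E|Q-Q'|^2(\mathbf x_i)$ differs from its Gaussian value by $o(1)$. This is uniform in $i$, as one sees by passing to subsequences along which the coefficients and covariances converge. The Gaussian value is at most $C\eta^2$, with $C$ independent of $\eta$. Keeping the charge-one part of $Q'$ does not increase the error. This completes Step 3.

*Step 4: The inequality.* Both sides of (8) are Lipschitz in $h$. We may therefore take $h=f+z$, with $f\in\mathcal F$ and $z\in\mathcal Z$. All relations below hold up to $o(1)$.

By (G1), $\mathcal F$ is orthogonal to $\mathcal Z$. Indeed, a Gaussian Wick product of degree $r\ne1$ is orthogonal to linear terms, and for $r=1$ we required $\mathrm Eg=0$.

Put $q=(G_\gamma-\delta\mathrm I)f\in\mathcal Z$. Then $\|G_\gamma f\|^2\le\langle f,G_\gamma f\rangle=\delta\|f\|^2$, and so
$$\|q\|^2\le\delta(1-\delta)\|f\|^2 .$$
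By (G2), the variance of $q_i$ can be computed with independent outer chips:
$$\mathrm E|q_i|^2\le2\sum_{t\ne t'}|V_{ti}|^2|\pi_{t-t'}|^2\,\mathrm E|(Vf)_{t'}|^2\le2C_0^2\|f\|^2 .$$
By (G1), it follows that $\|q\|_4\le2C_0\|f\|$ and $\|(\chi-\rho)q\|^2=\rho(1-\rho)\|q\|^2$. Since $(\chi-\rho)q\in\mathcal F$,
$$(1-\rho)\langle h,q\rangle=\langle(1-\chi)h,q\rangle+\langle f,(\chi-\rho)q\rangle .$$
Insert this into $\langle G_\gamma h,f\rangle=\delta\|f\|^2+\langle h,q\rangle$ and apply Hölder's inequality. The result is

$$\Big(\delta-\sqrt{\frac{\rho\delta(1-\delta)}{1-\rho}}\Big)\|f\|\le\|G_\gamma h\|+\frac{2C_0}{1-\rho}\sqrt{\|(1-\chi)h\|_1\,\|h\|}. \tag{E.4}$$

The constant on the left is positive exactly when $\delta>\rho$.

It remains to bound $z$. Let $\varsigma_i^2=\mathrm E|z_i|^2$. By (G1),
$$(\partial h)_i\ge(\partial z)_i-\mathrm E|f_i|=(1-\rho)\tfrac{\sqrt\pi}{2}\varsigma_i-\mathrm E|f_i| .$$
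The profile $\varsigma_i^2$ is a bounded trigonometric polynomial in $i/N$ of bounded degree, so $A_\ell\varsigma=\varsigma+o(1)$. Therefore

$$(1-\rho)\tfrac{\sqrt\pi}{2}\|z\|\le\|(A_\ell\,\partial h)_+\|+\|f\| . \tag{E.5}$$

Combine (E.4) and (E.5) with $\|h\|\le\|f\|+\|z\|$, and absorb the square-root term by the arithmetic–geometric mean inequality. This gives (8), with a constant independent of $\gamma$ and $\ell$. ■

### F. Proof of Lemma 6

We have $\mathrm EG=(M/N)\mathrm I$ and $[(G_{SS}+\kappa\mathrm I)^{-1}]_{ii}\ge1/(G_{ii}+\kappa)$. Jensen's inequality gives the lower bound.

For the upper bound, enlarge $S$ to the support of $u$. By interlacing, this can only increase the trace. Regard $\chi$ as a diagonal projection. For $k\ge1$, (E.2) gives
$$N^{-1}\mathrm E\operatorname{tr}\big[(\chi-\rho)(G_\gamma-\delta)\big]^k=\big\langle w,[(\chi-\rho)(G_\gamma-\delta)]^kw\big\rangle=\langle(\chi-\rho)w,z\rangle$$
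for some $z\in\mathcal Z$. This tends to zero because $(\chi-\rho)w\in\mathcal F$. By Lemma 1a), the same limit holds with $G$ in place of $G_\gamma$.

Thus the projections $\chi$ and $G$ are asymptotically free. Their joint moments have the same limits as those of a coordinate projection of rank $K_0=\lfloor\rho N\rfloor$ and a Haar-distributed projection of rank $M$ [23].

In that model, the $K_0\times K_0$ principal block has the eigenvalues of $(W_1+W_2)^{-1}W_1$. Here $W_1,W_2$ are independent complex Wishart matrices with $M$ and $N-M$ degrees of freedom. Since $\mathrm EW_1^{-1}=\mathrm I/(M-K_0)$, the mean trace of the inverse of the block is
$$K_0+\mathrm E\operatorname{tr}W_1^{-1}W_2=\frac{K_0(N-K_0)}{M-K_0}.$$
The function $(t+\kappa)^{-1}$ is continuous on $[0,1]$ and is at most $1/t$. Dividing by $N$ and passing to the limit proves the upper bound. ■

## References

[1] F. Xi, S. Chen, and Z. Liu, "Quadrature compressive sampling for radar signals," arXiv:1401.1346, 2014.

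[2] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[4] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[5] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[6] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical physics-based reconstruction in compressed sensing," arXiv:1109.4424, 2011.

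[8] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," arXiv:2210.06019, 2022.

[10] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525, 2012.

[11] J. Barbier, C. Schülke, and F. Krzakala, "Approximate message-passing with spatially coupled structured operators, with applications to compressed sensing and sparse superposition codes," arXiv:1312.1740, 2013.

[12] W. J. Caputi, "Stretch: A time-transformation technique," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-7, 1971.

[13] S. Zhang, F. Xi, S. Chen, Y. D. Zhang, and Z. Liu, "Segment-sliding reconstruction of pulsed radar echoes with sub-Nyquist sampling," arXiv:1503.00434, 2015.

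[14] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[15] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 101, 2006.

[16] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[17] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

[18] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, vol. 51, 2023.

[19] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, vol. 34, 2024.

[20] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

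[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[22] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. Amer. Math. Soc., 2004.

[23] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices*. Springer, 2017.
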